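\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{Heckman selection with an unknown rule: identifiability and a sharp
root-$n$ threshold for the contaminated normal model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heavy-tailed errors were brought into the Heckman model for robustness. We show
that, when several outcomes are selected together, they also remove the need to
specify how units are selected. Let $d$ outcome errors and $k$ unobserved
selection variables follow a scale mixture of normal distributions, with a
cross-scale matrix of rank $k$ and $d>2k$. The selection rule is an unknown
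function of the covariates and the unobserved variables, and the mixing law is
also unknown. The selected sample identifies the population law of the outcomes
in each of three cases: the errors are not normal and the rule is monotone;
$k=1$ and there are at least three scales; or the scales have a finite
accumulation point. One scale never suffices, and two do not suffice for every
rule. Under compactness and design conditions, Student's $t$ errors permit
root-$n$ estimation of all regression coefficients for every nondegenerate rule.
For contaminated normal errors with degree of contamination $\nu_2$, and
nondegenerate rules bounded away from $0$ and $1$, regular root-$n$ estimation
is possible if and only if $\rho^2/(1-\rho^2)>(1-\nu_2)(2-\nu_2)/(2\nu_2)$. Here
$\rho$ is the smallest canonical correlation between the outcome errors and the
selection variables.
\end{abstract}

\noindent\textbf{Keywords:} Heckman selection model; Identifiability;
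Multivariate contaminated normal; Semiparametric estimation; Uncertainty
principle.

\section{Introduction}

When inclusion in a sample depends on unobserved variables that are related to
the outcome, the sample misrepresents the population. The correction of
\citet{heckman} rests on two assumptions: the errors are normal, and a unit is
selected when a latent linear index crosses a threshold. The first assumption
was relaxed to Student's $t$ errors by \citet{mg} and \citet{lpd}.
\citet{lim} relaxed it to the contaminated normal (CN) distribution of
\citet{tukey}. They discussed identifiability through the results of
\citet{miao}, and proposed the multivariate setting as a next step. All these
models keep the threshold rule. One would like to know whether their
corrections are determined by the data and the error model, or are produced by
the assumed rule.

Semiparametric methods free the rule at a price. \citet{dnv} use an exclusion
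restriction. Without one, \citet{hh} obtain bounds on the slopes, and \citet{kl}
identify the slopes, but not the intercept, from a continuous covariate and a
nonlinear selection probability. Intercepts are usually recovered from units
whose selection probability is close to one \citep{as}, or from symmetry
together with a threshold rule \citep{cz}. \citet{morozov} treats several
selection equations under normality and probit rules. In the literature on
distributions generated by selection \citep{abg}, \citet{mgt} leave the
selection weight $\varpi$ unknown but require $\varpi(z)+\varpi(-z)=1$, while
\citet{mkg} leave a symmetric population unknown but specify the form of the
weight.

Here we keep the errors of the heavy-tailed Heckman models and discard the
selection equation. Selection may depend in an unknown way on the covariates and
on $k$ latent variables. It may be random, nonmonotone, or made of several
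hurdles. In exchange we need $d>2k$ outcomes, or $d>k$ when the selected
distribution has no accidental symmetry. We use no excluded variable and no data
on unselected units. There are three main results.

\begin{enumerate}
\item With the mixing law unknown, the population is identified under every
nonnormal scale mixture if the true rule is monotone. It is identified for every
rule if the scales have a finite accumulation point, or if $k=1$ and there are
three scales (Theorem~\ref{th:id}). The number three cannot be lowered.
\item For Student's $t$ errors and nondegenerate rules, intercepts and slopes
are estimable at the root-$n$ rate under compactness and design conditions. The
same holds for finite scale mixtures and a class of rules that includes the
nondegenerate monotone ones, provided that the correlation exceeds an explicit
threshold (Theorem~\ref{th:est}).
\item At or below that threshold, no regular root-$n$ estimator exists at any
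rule bounded away from $0$ and $1$ (Theorem~\ref{th:low}). In this sense strong
selection bias is easier to remove than weak selection bias.
\end{enumerate}

The closest idea we know is that of \citet{ak}, who identify an unknown
publication rule from variation in the standard errors of studies. There, the
scale and the variable that drives selection are both observed. Here neither is,
and the fact that the selection variables are latent causes both the need for
three scales and the threshold. Related uses of heteroskedasticity and
nonnormality appear in \citet{rigobon} and \citet{zhang}. Our estimating
equations are an instance of the functional differencing of \citet{bonhomme}.

Section~\ref{sec:back} collects background, and Section~\ref{sec:class} explains
why the classical model needs its rule. Section~\ref{sec:model} contains the
model and the results, and Section~\ref{sec:con} concludes. The proofs are in
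the Appendices.

\section{Background}\label{sec:back}

We write $\phi_S$ for the centered normal density with covariance matrix $S$,
and $\phi_v$ when $S=vI$. The dimension is that of the argument. Convolution is
denoted by $*$, and $K{:}\nabla^2=\sum_{i,j}K_{ij}\partial_i\partial_j$.
Derivatives of nonsmooth functions are taken in the sense of distributions.
Convolution with $\phi_S$ is injective on tempered distributions, because the
Fourier transform of $\phi_S$ has no zeros.

\subsection{Scale mixtures of normal distributions}

A vector is a scale mixture of normals if, given $V$, it is $\N(0,V\Omega)$,
where $V$ has a law $H$ on $(0,\infty)$. We call the points of the support of
$H$ in $(0,\infty)$ its \emph{scales}. The normal law has one scale. The CN law
has two: $V=1/\nu_2$ with probability $\nu_1$ and $V=1$ otherwise, where
$\nu_1,\nu_2\in(0,1)$. Student's $t$ law has $1/V\sim\chi^2_\nu/\nu$.

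\subsection{An uncertainty principle}

Let $\widehat F(\xi)=\int e^{-i\xi z}F(z)\,dz$. We use the following version of
Hardy's theorem, due to \citet{cp}.

\begin{proposition}\label{pr:cp}
Let $a,b>0$ with $ab\ge1$. If $e^{az^2/2}F(z)\in L^2(\RR)$ and
$e^{b\xi^2/2}\widehat F(\xi)$ is bounded, then $F=0$ almost everywhere.
\end{proposition}

\section{Classical Heckman sample selection model}\label{sec:class}

In the classical model, $Y=\beta^\top x+\epsilon$ is observed when
$\gamma^\top x+U>0$, and $(\epsilon,U)$ is normal. Write $\epsilon=BU+e$, with
$e$ independent of $U$. Selection changes the law of $U$ and nothing else. If
the rule is unknown, a change in the intercept can be undone by shifting that
law, however many outcomes there are.

In a nonnormal scale mixture, $e$ is no longer independent of $U$. Its spread is
smallest at $U=0$ and grows with $|U|$, and selection on $U$ cannot alter this
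pattern. The pattern marks the center of the population. The question is whether
the mark can be found when $U$ is never seen.

\section{The Heckman selection model with an unknown rule}\label{sec:model}

Let $Y\in\RR^d$ be the outcomes, $U\in\RR^k$ the latent selection variables and
$C$ the selection indicator. With $(\epsilon,U,V)$ independent of the covariates
$x$, the model is
\begin{gather}
Y=\beta^\top x+\epsilon,\qquad
\begin{pmatrix}\epsilon\\U\end{pmatrix}\Big|\,V\sim\N(0,V\Omega),\qquad
\Omega=\begin{pmatrix}\Sigma&B\\B^\top&I_k\end{pmatrix},\qquad V\sim H,
\label{eq:model}\\
P(C=1\mid x,\epsilon,U,V)=\pi(x,U).\label{eq:rule}
\end{gather}
Here $\Sigma$ is positive definite, $\Omega$ is positive semidefinite, and $B$
has rank $k\ge1$. The \emph{rule} $\pi$ is any measurable function with values
in $[0,1]$. Further covariates or noise that affect selection, and are
independent of the errors given $x$, are absorbed into $\pi$. We observe $(x,Y)$
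for selected units only. Let $\rho^2$ be the smallest eigenvalue of
$B^\top\Sigma^{-1}B$. For $k=1$, $\rho$ is the multiple correlation between $U$
and $\epsilon$ given $V$.

\subsection{The likelihood function}\label{sec:lik}

Suppose that $\Omega$ is positive definite. Choose $A$ with $AA^\top=\Sigma$ and
$A^{-1}B=(R^\top,0)^\top$, where $R$ is $k\times k$. Put
\[
X=A^{-1}(Y-\beta^\top x)=(Z,W)\in\RR^k\times\RR^{d-k},\qquad
T=(RR^\top)^{-1}-I,\qquad p(s)=\pi(x,R^\top s).
\]
Given $(X,V)$, the vector $U$ is $\N(R^\top Z,V(I-R^\top R))$. Hence the density
of $X$ given $x$ and $C=1$ is proportional to
\begin{equation}\label{eq:g}
g(z,w)=\int\phi_v(z)\,\phi_v(w)\,\Pi_v(z)\,H(dv),\qquad \Pi_v=\phi_{vT}*p .
\end{equation}
Thus the selection probability $\Pi_v$ at scale $v$ solves a heat equation in
which $v$ is time. The largest eigenvalue of $T$ is $\tau=(1-\rho^2)/\rho^2$.

\subsection{Identifiability}

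Fix $x$ and put $\mu=\beta^\top x$. A \emph{structure} is a list
$(\mu,\Sigma,B,H,\pi)$ in which $\pi$ is not almost everywhere zero. Its
\emph{selected law} is the law of $Y$ given $C=1$. Replacing $(\Sigma,B,V,\pi)$
by $(\Sigma/c^2,B/c,c^2V,\pi(\cdot/c))$ does not change the law of $(Y,C)$. We
call this a \emph{rescaling}.

For $a\ne0$ with $B^\top a=0$, the selected law is invariant under the
reflection
\[
\mathcal R_a\,y=y-2\,\frac{a^\top(y-\mu)}{a^\top\Sigma a}\,\Sigma a .
\]
The structure has \emph{no accidental symmetry} if no other affine reflection
preserves its selected law. For $d=2$ and $k=1$, this holds whenever the
standardized selected vector $Y^*$ has $\E[|Y^*|^2Y^*]\ne0$, since every such
reflection must fix this vector.

We use two conditions on a rule. It satisfies the \emph{cone condition} if it is
bounded away from zero on a translate of some nonempty open cone. Every nonzero
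rule that is monotone in each coordinate qualifies. It is \emph{nondegenerate}
if $K{:}\nabla^2\pi\ne0$ for every symmetric $K\ne0$. For $k=1$ this only says
that $\pi$ is not constant. The hurdle rule $\prod_i1\{u_i>-\gamma_i\}$
satisfies both conditions; for the second, take Laplace transforms.

\begin{theorem}\label{th:id}
Let $(\mu,\Sigma,B,H,\pi)$ and
$(\tilde\mu,\tilde\Sigma,\tilde B,\tilde H,\tilde\pi)$, with $k<d$ and
$\tilde k<d$ selection variables, have the same selected law. Assume that
$k+\tilde k<d$, or that the first structure has no accidental symmetry. Assume
also one of the following:
\begin{itemize}
\item[(a)] $H$ has at least two scales and $\pi$ satisfies the cone condition;
\item[(b)] $H$ has at least three scales and $k=\tilde k=1$;
\item[(c)] the scales of $H$ have an accumulation point in $[0,\infty)$.
\end{itemize}
Then $\tilde\mu=\mu$ and, after a rescaling, $\tilde\Sigma=\Sigma$ and
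$\tilde H=H$. If moreover $\pi$ is nondegenerate and $\tilde k=k$, then
$\tilde B=BO$ and $\pi(u)=c\,\tilde\pi(O^\top u)$ almost everywhere, for an
orthogonal $O$ and a constant $c>0$.
\end{theorem}
\begin{proof}See Appendix A.\end{proof}

Nothing is assumed about $\tilde H$ or $\tilde\pi$. Since the theorem applies at
each $x$, it identifies all of $\beta$ whenever $\E[xx^\top\mid C=1]$ is
nonsingular. The next result shows what cannot be dropped.

\begin{proposition}\label{pr:sharp}
\begin{itemize}
\item[(i)] If the errors are normal, then for every rule and every
$\tilde\mu\in\mu+\operatorname{range}(B)$ there is a normal structure with
location $\tilde\mu$, with $\tilde k=k$, and with the same selected law.
\item[(ii)] Let the errors be CN, with $k=1$ and $\Omega$ positive definite, and
let $\pi(u)=e^{-\alpha(u-m)^2/2}$ with $\alpha>0$ and $m\ne0$. Then there are CN
structures with $\tilde k=1$, with $\tilde\mu\ne\mu$, and with the same selected
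law.
\item[(iii)] If $\epsilon$ has a bounded density and $\tilde k=d$ is allowed,
then every $\tilde\mu\in\RR^d$ is compatible with the selected law. In
particular, one outcome is not enough.
\end{itemize}
\end{proposition}
\begin{proof}See Appendix A.\end{proof}

\subsection{Parameter estimation}\label{sec:est}

We now take $H$ from one of two families, with unknown parameter $\nu$. The
first is Student's $t$. The second consists of the finite mixtures
$\sum_{i=1}^J\omega_i\delta_{v_i}$ with $J\ge2$ given, $\omega_i>0$ and
$1=v_1<\dots<v_J$. The data are $n$ independent copies of $(x,Y)$ given $C=1$.
Put $\theta=(\beta,\Sigma,B,\nu)$ and assume the following.

\begin{description}
\item[Condition 1.] The covariates include an intercept and lie in a known
compact set $\mathcal X$. The matrix $\E[xx^\top\mid C=1]$ is nonsingular, and
$P(C=1)>p_0$ for a known $p_0>0$.
\item[Condition 2.] The number $k$ is given, and the true $\theta$ is interior
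to a known compact set $\Theta$. On $\Theta$, the matrix $\Omega$ is positive
definite and the top $k\times k$ block of $B$ is lower triangular with positive
diagonal. (This fixes the rotation of $U$.)
\item[Condition 3.] For almost every $x$ given $C=1$, the rule $\pi(x,\cdot)$ is
nondegenerate. Either $d>2k$, or $d>k$ and at almost every such $x$ there is no
accidental symmetry.
\end{description}

We construct functions $h(z,w)$, depending on $\theta$, with $\int hg=0$ for
\emph{every} bounded $p$. Below, $\chi$ and $\psi$ range over countable dense
sets of smooth compactly supported functions.

\paragraph{Student's $t$ errors.}
Regard $g$ as a function of $z$ and $r=|z|^2+|w|^2$, and put
\[
\mathcal P=\tfrac12T{:}\nabla_z^2+2(\nu+r)\partial_r^2+(\nu+d+2)\partial_r .
\]
The weight $\phi_v(z)\phi_v(w)H(dv)$ is proportional to $\lambda_v\,dv$, where
$\lambda_v=v^{-(\nu+d)/2-1}e^{-(\nu+r)/(2v)}$. The last two terms of
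$\mathcal P$ map $\lambda_v$ to $\partial_v\lambda_v$. When the boundary terms
vanish, integration by parts therefore gives
\begin{equation}\label{eq:P}
\mathcal P\int\lambda_vF_v(z)\,dv
=\int\lambda_v\left(\tfrac12T{:}\nabla^2-\partial_v\right)F_v(z)\,dv .
\end{equation}
So $\mathcal Pg=0$. This is a form of the extension equation of \citet{cs}. With
$\mathcal P^*$ the formal adjoint of $\mathcal P$, we use
\begin{equation}\label{eq:ht}
\chi(z,w)-\chi(z,Ow)\qquad\text{and}\qquad |w|^{2-d+k}(\mathcal P^*\chi)(z,r).
\end{equation}
Here $O$ ranges over a countable dense set of orthogonal matrices, and the
second $\chi$ is supported in $\{r>|z|^2\}$. The power of $|w|$ cancels the
Jacobian of polar coordinates.

\paragraph{Finite mixtures.}
Let $e_1,\dots,e_J$ be the linear combinations of the $\phi_{v_l}(w)$ that
satisfy $\int e_i\phi_{v_l}=1\{i=l\}$. Fix $j<J$ and a small $\eta>0$, and put
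$S=v_{j+1}T+\eta I$. We use
\begin{equation}\label{eq:hf}
\chi(z)\Big\{\psi(w)-\sum_ie_i(w)\!\int\!\psi\phi_{v_i}\Big\}
\quad\text{and}\quad \omega_j(h_{j,y}-h_{j+1,y}),\qquad
h_{i,y}=\frac{e_i(w)\,\phi_{S-v_iT}(z-y)}{\omega_i\,\phi_{v_i}(z)},
\end{equation}
for $y\in\mathbb Q^k$. The second kind integrates to zero because
$\int h_{i,y}\,g=(\phi_S*p)(y)$ for both $i=j$ and $i=j+1$. For small $\eta$,
these functions have finite variance as soon as
\begin{equation}\label{eq:thr}
\frac{\rho^2}{1-\rho^2}>(v_{j+1}-v_j)\Big(\frac1{v_j}-\frac1{2v_J}\Big).
\end{equation}

\paragraph{The estimator.}
Let $\vartheta=\theta$ for Student's $t$, and
$\vartheta=(\beta,\Sigma,B,v_2,\dots,v_J,\omega_{j+1}/\omega_j)$ for finite
mixtures. Obtain $A$ by the Gram--Schmidt process, in the inner product given by
$\Sigma^{-1}$, from the columns of $B$ followed by the last $d-k$ coordinate
vectors. Then $A$ is smooth in $\vartheta$. Evaluate the functions above at $X$,
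multiply them by all monomials in $x$, and stack them into a vector
$\Psi_\vartheta(x,Y)\in\ell^2$, with the weights given in Appendix B. Define
$\widehat\vartheta$ as the stationary point of
\begin{equation}\label{eq:crit}
\vartheta\mapsto\Big\|\frac1n\sum_{i=1}^n\Psi_\vartheta(x_i,Y_i)\Big\|^2
\end{equation}
nearest to the consistent minimum distance estimator constructed there.

We call an estimator of $\beta$ \emph{regular} if
$\sqrt n(\widehat\beta-\beta_n)$ has one and the same limit law along all
sequences $\beta_n=\beta+b/\sqrt n$ and $\pi_n=\pi(1+\varrho/\sqrt n)\le1$, with
$b$ fixed and $\varrho(x,u)$ bounded.

\begin{theorem}\label{th:est}
Assume Conditions 1--3 and one of the following:
\begin{itemize}
\item[(a)] the errors are Student's $t$;
\item[(b)] the errors are a finite mixture, \eqref{eq:thr} holds on $\Theta$ for
some $j$, and $\pi(x,\cdot)$ satisfies the cone condition for almost every $x$
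given $C=1$.
\end{itemize}
Then $G=\E[\partial_\vartheta\Psi_\vartheta\mid C=1]$ is injective at the true
value, and
\begin{equation}\label{eq:lin}
\sqrt n(\widehat\vartheta-\vartheta)
=-\frac1{\sqrt n}\sum_{i=1}^n(G^*G)^{-1}G^*\Psi_\vartheta(x_i,Y_i)+o_P(1).
\end{equation}
The summands have mean zero and finite variance. The estimator $\widehat\beta$
is asymptotically normal and regular.
\end{theorem}
\begin{proof}See Appendix B.\end{proof}

Standard errors follow from the sample covariance of the estimated summands in
\eqref{eq:lin}.

\subsection{Sharpness of the threshold}

Condition \eqref{eq:thr} arose from one choice of estimating equations. No other
method can weaken it.

\begin{theorem}\label{th:low}
Let the errors be a finite mixture with $\Omega$ positive definite, and suppose
that \eqref{eq:thr} fails for every $j<J$. Let $x$ include an intercept, and let
$\pi$ be bounded away from $0$ and $1$. Then for all $L,\eta>0$ there are $b$
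with $|b|=L$ and a bounded $\varrho$ such that the laws of the sample under
$(\beta,\pi)$ and under $(\beta+b/\sqrt n,\pi(1+\varrho/\sqrt n))$ are
eventually within total variation distance $\eta$. Consequently $\beta$ has no
regular estimator. This holds even if $\Sigma$, $B$ and $H$ are known and the
covariates of unselected units are recorded.
\end{theorem}
\begin{proof}See Appendix B.\end{proof}

For CN errors, \eqref{eq:thr} reads
\begin{equation}\label{eq:cn}
\frac{\rho^2}{1-\rho^2}>\frac{(1-\nu_2)(2-\nu_2)}{2\nu_2}.
\end{equation}
Take a rule that satisfies Condition 3 and is bounded away from $0$ and $1$. By
Theorem~\ref{th:id}(a), the model is identified on both sides of \eqref{eq:cn}.
By Theorems~\ref{th:est} and~\ref{th:low}, regular root-$n$ estimation is
possible exactly when \eqref{eq:cn} holds. The threshold does not involve
$\nu_1$, so it is the same for inliers and for outliers. It is $\rho=0.655$ at
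$\nu_2=0.5$. At $\nu_2=0.236$, the value that \citet{lim} estimate for the RAND
data, it is $\rho=0.861$.

\section{Conclusions}\label{sec:con}

With enough jointly selected outcomes, heavy-tailed Heckman models do not need
their selection equation, whereas the normal model does. The Student's $t$ and
CN models are often treated as interchangeable, but they differ sharply once the
rule is freed. Under Conditions 1--3, the first permits root-$n$ inference at
every $\rho\in(0,1)$, while the second has the threshold \eqref{eq:cn}.

The results rely on a scale variable common to all the errors and on the rank
condition for $B$. They are asymptotic, and we have not studied finite samples.
Three questions remain open: the exact rate below the threshold, whether three
scales suffice for every rule when $k\ge2$, and whether accidental symmetries
can really destroy identification when $k<d\le2k$.

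\section*{Appendix A}

\noindent\textbf{Proof of Theorem \ref{th:id}.}

\medskip\noindent\emph{Step 1: separating the scales.}
There is $a\neq0$ with $B^\top a=0$ and $\tilde B^\top a=0$. If $k+\tilde k<d$,
this follows by counting dimensions. Otherwise, a reflection
$\tilde{\mathcal R}_{\tilde a}$ of the second structure must equal some
$\mathcal R_a$, and then $a$ and $\tilde a$ are parallel. Normalize $a$ and
rescale the second structure so that $a^\top\Sigma a=a^\top\tilde\Sigma a=1$.

The selected law of $a^\top Y$ is symmetric about both $a^\top\mu$ and
$a^\top\tilde\mu$, so these agree. The selected law of $Y$ is then preserved by
the shear
\[
\mathcal R_a\tilde{\mathcal R}_a\,y=y+2\{a^\top(y-\mu)\}(\Sigma a-\tilde\Sigma a).
\]
If $\Sigma a\ne\tilde\Sigma a$, its iterates send almost every point to
infinity, which is impossible. So $W_0=a^\top(Y-\mu)$ and $Y_0=Y-W_0\Sigma a$
are the same functions of $Y$ in both structures. Given $V$, the variable $W_0$
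is $\N(0,V)$ and independent of $(Y_0,C)$. For every Borel set $F$, therefore,
\[
\E[e^{itW_0}1\{Y_0\in F\}\mid C=1]=\E[e^{-t^2V/2}1\{Y_0\in F\}\mid C=1].
\]
By uniqueness of Laplace transforms, the two structures give the same selected
law to $(Y_0,V)$, and hence to $(Y,V)$.

For $z\in\RR^d$, put $f_v(z)=(\phi_v*\pi)(B^\top z)\in(0,1]$. Exponential
tilting gives
\[
\E[Ce^{z^\top Y/v}\mid V=v]=e^{(z^\top\mu+z^\top\Sigma z/2)/v}f_v(z).
\]
It follows that $H$ and $\tilde H$ are equivalent measures, and that
\begin{equation}\label{eq:key}
f_v=c_v\,e^{q/v}\tilde f_v,\qquad
q(z)=z^\top(\tilde\mu-\mu)+\tfrac12z^\top(\tilde\Sigma-\Sigma)z ,
\end{equation}
where $c_v=f_v(0)/\tilde f_v(0)$ is proportional to $d\tilde H/dH$. This holds
for $H$-almost every $v$, and by continuity at every scale. In this appendix we
put $p(z)=\pi(B^\top z)$. Then $f_v=\phi_{v\Gamma}*p$ for any positive definite
$\Gamma$ with $B^\top\Gamma B=I$, and likewise for the second structure. Steps
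2--4 show that $q=0$.

\medskip\noindent\emph{Step 2: case (a).}
Change variables linearly so that $\tilde\Gamma=I$, and write
$q(z)=\delta^\top z+z^\top Dz/2$. Let $v$ range over two scales $v_1<v_2$. By
the cone condition, there is a ball $\mathcal B$ such that $f_v$ is bounded away
from zero on $r\mathcal B$, uniformly for large $r$. By \eqref{eq:key},
$\log\tilde f_v=-q/v+O(1)$ on $r\mathcal B$ as $r\to\infty$.

Fix $z_0$ interior to $\mathcal B$, and put $z=rz_0$ and $m=\nabla q(z)$. Under
$\E_v$, let $\zeta$ have density
$\phi_v(\zeta-m)\tilde p(z-m+\zeta)/\tilde f_v(z)$. For some $\eta>0$, uniformly
in $|h|\le\eta r$,
\begin{equation}\label{eq:mgf}
\E_ve^{h^\top\zeta/v}
=e^{(h^\top m+|h|^2/2)/v}\,\frac{\tilde f_v(z+h)}{\tilde f_v(z)}
=\exp\Big\{\frac{h^\top(I-D)h}{2v}+O(1)\Big\}.
\end{equation}
In particular $\E_v|\zeta|^2=O(1)$. With $\kappa=1/v_1-1/v_2$, the definition of
the density also gives
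\[
\E_{v_2}e^{-\kappa|\zeta-m|^2/2}=e^{-\kappa q(z)+O(1)},\qquad
\E_{v_1}e^{\kappa|\zeta-m|^2/2}=e^{\kappa q(z)+O(1)} .
\]
Applying Jensen's inequality to both, we get
\begin{equation}\label{eq:eik}
\big|q(z)-|m|^2/2\big|\le\max_v\E_v|m^\top\zeta|+O(1).
\end{equation}
The right side is $O(r)$. Comparing the terms in $r^2$ shows that
$z_0^\top Dz_0=|Dz_0|^2$ on an open set, so $D$ is an orthogonal projection.
Taking $h$ of length $\eta r$ in the range of $D$ in \eqref{eq:mgf} now gives
$\E_v|D\zeta|=O(1/r)$. Since $m^\top\zeta=\delta^\top\zeta+rz_0^\top D\zeta$,
the right side of \eqref{eq:eik} is in fact $O(1)$.

By Markov's inequality, for a large constant $L$ the set
$\{|\zeta|\le L,\ |D\zeta|\le L/r\}$ has probability at least $1/2$. On this set
$|\zeta-m|^2/2=q(z)+O(1)$, so the density of $\zeta$ is $O(1)$ there, because
$\tilde p\le1$. The volume of the set cannot therefore tend to zero, which
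forces $D=0$. Then \eqref{eq:eik} says that $r\delta^\top z_0=O(1)$, and so
$\delta=0$.

\medskip\noindent\emph{Step 3: case (b).}
Restrict \eqref{eq:key} to a line $z=sz_0$ with $B^\top z_0\neq0$ and
$\tilde B^\top z_0\neq0$. It suffices to show that $q$ vanishes on each such
line. As functions of $s$, we have $f_v=\phi_{v\gamma}*p$,
$\tilde f_v=\phi_{v\tilde\gamma}*\tilde p$ and $q=\delta s+Ds^2/2$, where
$\gamma=(B^\top z_0)^{-2}$ and $\tilde\gamma=(\tilde B^\top z_0)^{-2}$.

For bounded $f\ge0$, let
$\lambda(f)=\sup\{t:\int f(s)e^{ts^2/2}ds<\infty\}\in[0,\infty]$. Put
$\ell=1/\lambda(p)$ and $\tilde\ell=1/\lambda(\tilde p)$. Tonelli's theorem
gives $\lambda(f_v)=1/(\ell+v\gamma)$, while \eqref{eq:key} gives
$\lambda(f_v)=\lambda(\tilde f_v)-D/v$. At three values of $v$, therefore,
\begin{equation}\label{eq:mob}
\frac v{\tilde\ell+v\tilde\gamma}-\frac v{\ell+v\gamma}=D .
\end{equation}
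The function $v/(\ell+v\gamma)$ is constant if $\ell\in\{0,\infty\}$ and
strictly increasing otherwise. Up to exchanging the structures, this leaves four
possibilities.
\begin{itemize}
\item If $\ell,\tilde\ell\in(0,\infty)$, clearing denominators in \eqref{eq:mob}
gives a polynomial of degree at most two with three roots. It vanishes
identically, and its value at $v=0$ shows that $D=0$.
\item If $\ell=\tilde\ell=\infty$, then $D=0$ directly.
\item If $\ell=\infty$ and $\tilde\ell=0$, then $D=1/\tilde\gamma$. By
\eqref{eq:key}, $f_v(s)$ is proportional to
$\int e^{s(\delta+u/\tilde\gamma)/v}\phi_{v\tilde\gamma}(u)\tilde p(u)\,du$.
This is unbounded in $s$, a contradiction.
\item If $\ell=\tilde\ell=0$, then $D=1/\tilde\gamma-1/\gamma$. Multiplying
\eqref{eq:key} by $e^{s^2/(2v\gamma)}$ gives an equality of Laplace transforms.
Hence, for almost every $u$,
\[
e^{-\gamma u^2/(2v)}p(\gamma u)
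=c_v'\,e^{-\tilde\gamma(u-\delta)^2/(2v)}\,\tilde p(\tilde\gamma(u-\delta)).
\]
Dividing these identities for two scales shows that
$\gamma u^2-\tilde\gamma(u-\delta)^2$ is constant on a set of positive measure.
So $\gamma=\tilde\gamma$ and $D=0$.
\end{itemize}
Thus $D=0$. Suppose that $\delta\ne0$. Let $\mathcal L(t)=\int e^{ts}p(s)\,ds$,
and define $\tilde{\mathcal L}$ likewise. Since
$\tilde f_v\le\min(1,c_v^{-1}e^{-\delta s/v})$, the interval on which
$\tilde{\mathcal L}$ is finite is nonempty. By \eqref{eq:key} and Tonelli's
theorem,
\[
\mathcal L(t)e^{v\gamma t^2/2}
=c_v\,\tilde{\mathcal L}(t+\delta/v)\,e^{v\tilde\gamma(t+\delta/v)^2/2}
\quad\text{in }(0,\infty].
\]
That interval is therefore invariant under the shift by $\delta/v_1-\delta/v_2$,
so it is $\RR$. Moreover,
\[
\log\tilde{\mathcal L}(t+\delta/v_1)-\log\tilde{\mathcal L}(t+\delta/v_2)
=\text{constant}+(v_1-v_2)(\gamma-\tilde\gamma)t^2/2 .
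\]
The left side is strictly monotone, because $\log\tilde{\mathcal L}$ is strictly
convex. The right side is even. This contradiction gives $\delta=0$.

\medskip\noindent\emph{Step 4: case (c).}
Both sides of \eqref{eq:key} are real analytic in $v>0$. Whether the
accumulation point is zero or positive, \eqref{eq:key} thus holds along a
sequence $v\downarrow0$. Let $\mathcal A$ be the support of the measure
$\pi(u)du$, and put
\[
\Delta(u)=\tfrac12\operatorname{dist}(u,\mathcal A)^2,\qquad
a_v=e^{\Delta/v}(\phi_v*\pi).
\]
Laplace's principle gives $v\log a_v\to0$ everywhere. We claim that $a_v\to\pi$
almost everywhere. On $\mathcal A$ this is Lebesgue's differentiation theorem.

Off $\mathcal A$, consider the convex function
\[
\sigma(u)=|u|^2/2-\Delta(u)=\sup_{y\in\mathcal A}(u^\top y-|y|^2/2).
\]
By Alexandrov's theorem \citep[Section~6.4]{eg}, it has a second-order expansion
at almost every $u$. Fix such a $u\notin\mathcal A$, and let $y_0$ be a nearest
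point of $\mathcal A$, so that $\nabla\sigma(u)=y_0$. Since
$\sigma\le|\cdot|^2/2$, there is $L>0$ such that
$\sigma(u+h)\le\sigma(u)+y_0^\top h+L|h|^2$ for all $h$. For $y\in\mathcal A$,
the choice $h=(y-y_0)/(2L)$ gives
\[
N(y):=|y-u|^2/2-\Delta(u)=\sigma(u)-u^\top y+|y|^2/2\ \ge\ |y-y_0|^2/(4L).
\]
Also $N(y)=(y_0-u)^\top(y-y_0)+|y-y_0|^2/2$. Hence, for some $c>0$,
\[
N(y)\ge c\{|y-y_0|^2+|(y_0-u)^\top(y-y_0)|\}.
\]
So $a_v(u)\le v^{-k/2}\int_{\mathcal A}e^{-N(y)/v}dy=O(\sqrt v)$, which proves
the claim.

Applying $v\log$ to \eqref{eq:key} and letting $v\downarrow0$ shows that
$q(z)+\Delta(B^\top z)-\tilde\Delta(\tilde B^\top z)$ is constant. Therefore
$a_v(B^\top z)=c'_v\tilde a_v(\tilde B^\top z)$ for constants $c'_v$. Evaluation
at a point of convergence with $\tilde p(z)>0$ shows that $c_v'$ has a finite
limit $c'$, so $p=c'\tilde p$ almost everywhere. Both distance terms then vanish
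almost everywhere on $\{p>0\}$. The polynomial $q$ is constant on this set of
positive measure, so $q=0$.

\medskip\noindent\emph{Step 5: the remaining parameters.}
We now have $\tilde\mu=\mu$, $\tilde\Sigma=\Sigma$ and $f_v=c_v\tilde f_v$. For
scales $v_1<v_2$, put $t=v_2-v_1$, $f=f_{v_1}$ and $\alpha=c_{v_2}/c_{v_1}$.
Then $\phi_{t\Gamma}*f=\alpha\,\phi_{t\tilde\Gamma}*f$. Convolutions commute, so
\[
\phi_{lt\Gamma}*f=\alpha^l\,\phi_{lt\tilde\Gamma}*f,\qquad l=1,2,\dots
\]
Choose $L\ge1$ with $\Gamma\preceq L\tilde\Gamma$. Then
$\phi_{lt\Gamma}\le L'\phi_{Llt\tilde\Gamma}$ with $L'$ independent of $l$.
Further smoothing does not increase a supremum, so $\alpha^l\le L'$ for all $l$.
Thus $\alpha\le1$, and $\alpha=1$ by symmetry. Hence $c_v$ is a constant $c$,
and $\tilde H=H$.

Finally, let $\pi$ be nondegenerate and $\tilde k=k$. The function $f_v$ is
constant along $\ker\tilde B^\top$, whereas $\phi_v*\pi$ is constant along no
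direction. So $\ker\tilde B^\top=\ker B^\top$, and $\tilde B=BO$ with $O$
invertible. With $K=(OO^\top)^{-1}$, we have
$\phi_v*\pi=c\,\phi_{vK}*\tilde\pi(O^\top\cdot)$ at $v_1$ and $v_2$. Fourier
transformation gives $(1-e^{-t\xi^\top(K-I)\xi/2})\widehat\pi=0$. The multiplier
is $\xi^\top(K-I)\xi$ times a smooth function without zeros. So
$(K-I){:}\nabla^2\pi=0$, whence $K=I$ and $\pi=c\,\tilde\pi(O^\top\cdot)$.
\hfill$\square$

\bigskip\noindent\textbf{Proof of Proposition \ref{pr:sharp}.}
(i) Take $V=1$ and $m\in\RR^k$. Put $\tilde\mu=\mu+Bm$, $\tilde B=2B$,
$\tilde\Sigma=\Sigma+3BB^\top$ and
\[
\tilde\pi(u)=c\,\pi(m+2u)\,\phi_1(m+2u)/\phi_1(u),
\]
which is at most $1$ for small $c$. After selection, $m+2\tilde U$ has the
selected law of $U$. The independent normal residual has covariance
$\Sigma-BB^\top$ in both structures.

(ii) Given $V=v$ and $C=1$, the vector $Y$ is
$\N(\mu+r_vmB,\,v(\Sigma-r_vBB^\top))$, where $r_v=\alpha v/(1+\alpha v)$. Take
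$\tilde\alpha\ne\alpha$ close to $\alpha$. At the two scales we can write
$r_v=s_0+s_1\tilde r_v$, with $(s_0,s_1)$ close to $(0,1)$. Also $s_0\ne0$,
because $r_v/\tilde r_v$ is strictly monotone in $v$. The choices
\[
\tilde\mu=\mu+s_0mB,\qquad\tilde\Sigma=\Sigma-s_0BB^\top,\qquad
\tilde B=\sqrt{s_1}\,B,\qquad\tilde m=\sqrt{s_1}\,m
\]
reproduce both normal components. A suitable $\tilde\nu_1$ reproduces their
selected weights.

(iii) Take $\tilde H=H$ and $\tilde\Sigma=\tilde B\tilde B^\top=2\Sigma$, so
that $\tilde U=\tilde B^{-1}(Y-\tilde\mu)$. Outside a compact set, the new
Mahalanobis distance is smaller than the old one. The density generator is
positive, bounded and decreasing. So the ratio of the original selected density
to the new population density is bounded, and a small multiple of it is the
required rule. \hfill$\square$

\section*{Appendix B}

We use the fact that differentiability in quadratic mean passes from complete
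data to observed data, the score being replaced by its conditional expectation
\citep{ly}. The paths $(\beta+tb,\pi(1+t\varrho))$ used below are differentiable
in this sense. Indeed, $Y$ given $(x,U,V)$ is normal with covariance
$V(\Sigma-BB^\top)$, and $\E[1/V]<\infty$.

\bigskip\noindent\textbf{Proof of Theorem \ref{th:est}.}

\medskip\noindent\emph{Step 1: a consistent estimator.}
Let $F_\theta$ be the population law of $U$. Let $\mathcal K$ consist of the
pairs $(\theta,\Lambda)$, where $\theta\in\Theta$ and $\Lambda$ is a probability
on $\mathcal X\times\RR^k$ such that $p_0\Lambda\le F\otimes F_\theta$ for some
probability $F$ on $\mathcal X$. These measures are tight and the inequality
survives weak limits, so $\mathcal K$ is compact.

Draw $(x,U)$ from $\Lambda$, and then $Y$ from its conditional law in
\eqref{eq:model}, which selection does not alter. The resulting law
$P_{\theta,\Lambda}$ of $(x,Y)$ is weakly continuous on $\mathcal K$. It is the
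selected law for the rule $p_0\,d\Lambda/d(F\otimes F_\theta)$, and the true law
has this form. If $P_{\theta,\Lambda}$ equals the true law,
Theorem~\ref{th:id}(a) or (c) applies at almost every $x$. The two families admit
no rescaling and Condition 2 admits no rotation, so $\theta$ is the true value.
Now minimize over $\mathcal K$ the bounded Lipschitz distance between
$P_{\theta,\Lambda}$ and the empirical law. By compactness, the resulting
estimator of $\theta$ is consistent.

\medskip\noindent\emph{Step 2: envelopes.}
In case (a), the functions \eqref{eq:ht} are smooth and compactly supported in
$X$. In case (b), the functions of the first kind in \eqref{eq:hf} are bounded,
and so is $h_{j+1,y}$ for small $\eta$. Moreover,
\[
|h_{j,y}|\le\exp\Big\{\frac{|z|^2}2\Big(\frac1{v_j}
-\frac1{(v_{j+1}-v_j)\tau+\eta}\Big)+O(1+|z|)\Big\}.
\]
By \eqref{eq:thr}, we can fix $\eta$ so small that the expression in round
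brackets is less than $1/(2v_J)$ throughout $\Theta$. Differentiation in
$\vartheta$ only adds factors of polynomial growth.

Enumerate the moment functions by $l=1,2,\dots$. On $\Theta$, the $l$th function
and its first two $\vartheta$-derivatives are then bounded by a constant $L_l$
in case (a). In case (b) they are bounded by $L_l\exp\{(1-\eta')|X|^2/(4v_J)\}$,
with $\eta'>0$ independent of $l$. Give the $l$th function the weight
$2^{-l}/L_l$. In case (b), $g$ is at most a multiple of $\phi_{v_J}$. So in both
cases $\Psi_\vartheta$ is twice continuously differentiable and, near the true
value, it and these derivatives have a square integrable envelope. This also
justifies the differentiations under the integral sign below.

\medskip\noindent\emph{Step 3: $G$ is injective.}
Suppose that $G\dot\vartheta=0$. Take a smooth path $\theta_t$ through the true
value with this derivative, with associated $A_t$, $T_t$ and $H_t$. We may
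replace $A_t$ by $s_tA_t\diag(O_t,O'_t)$, where $s_t>0$ and $O_t,O_t'$ are
orthogonal, provided that we replace $T_t$ by $O_t^\top T_tO_t$ and $V$ by
$V/s_t^2$. We do so, starting from the identity at $t=0$, in such a way that
$M=A^{-1}\dot A$ has symmetric diagonal blocks $M_{11},M_{22}$ and
$\tr M_{22}=0$.

Fix $x$ and hold $p$ fixed. Let $X$ have the unnormalized density \eqref{eq:g}
built from $(T_t,H_t,p)$. Then $\beta_t^\top x+A_tX$ has, up to a constant, the
selected law for $\theta_t$ and some rule. So every moment function at
$\theta_t$ integrates to zero against it. In the coordinates of $t=0$, the
derivative of its density is
\begin{multline}\label{eq:gdot}
\dot g=\int\phi_v(X)\Big\{\Big(\frac{\xi^\top X}v-\tr M\Big)\Pi_v
-\xi_1^\top\nabla\Pi_v+\frac v2\dot T{:}\nabla^2\Pi_v\Big\}H(dv)\\
+\frac d{dt}\Big|_{t=0}\int\phi_v(X)\,\Pi_v\,H_t(dv).
\end{multline}
Here $X=(z,w)$, $\xi=(\xi_1,\xi_2)=a+MX$ and
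$a=(a_1,a_2)=A^{-1}\dot\beta^\top x$. Since $x$ is bounded and all its monomials
are used, $G\dot\vartheta=0$ implies that, for almost every $x$,
$\int h\dot g=0$ for all $h$ in \eqref{eq:ht} or \eqref{eq:hf}.

The braces in \eqref{eq:gdot} contain a polynomial in $w$. Its quadratic part is
$w^\top M_{22}w\,\Pi_v/v$, and its linear part is $w^\top b_v(z)$, where
\[
b_v=(a_2+Nz)\Pi_v/v-M_{12}^\top\nabla\Pi_v,\qquad N=M_{21}+M_{12}^\top .
\]
In case (a), the functions of the first kind show that $\dot g$ is invariant
under orthogonal transformations of $w$. Since $\tr M_{22}=0$, this gives
$M_{22}=0$. It also gives $b_v=0$ for all $v$, by uniqueness of Laplace
transforms in $|w|^2$.

In case (b), they show that $\dot g(z,\cdot)$ lies in the span of the
$\phi_{v_i}$. Polynomial multiples of distinct $\phi_{v_i}$ are linearly
independent. Hence $b_{v_i}=0$ and $M_{22}+\dot v_iI/(2v_i)=0$ for all $i$.
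Taking traces gives $\dot v_i=0$, and then $M_{22}=0$.

In both cases the last term of \eqref{eq:gdot} now equals
$\int\phi_v(X)\Pi_v\,c(v)H(dv)$. Here $c(v)=c_0+c_1\log v+c_2/v$ in case (a),
and $c(v_i)=\dot\omega_i/\omega_i$ in case (b).

For a tempered distribution $u$ in the variable $s$, we have
\begin{equation}\label{eq:comm}
z\,(\phi_{vT}*u)(z)=\{\phi_{vT}*(su-vT\nabla u)\}(z).
\end{equation}
Thus $b_v=0$ means that $v^{-1}(a_2+Ns)p=(NT+M_{12}^\top)\nabla p$. This holds
at two scales, so both sides vanish. Hence $a_2=0$, $N=0$ and
$M_{12}^\top\nabla p=0$. Nondegeneracy gives $M_{12}=0$, and so $M_{21}=0$.

Applying \eqref{eq:comm} to the remaining terms gives
\[
\dot g=\int\phi_v(X)\,(\phi_{vT}*u_v)(z)\,H(dv),\qquad
u_v=\{Q/v+c(v)\}p+vK{:}\nabla^2p+u_* ,
\]
where $u_*$ does not depend on $v$, and
\[
Q(s)=a_1^\top s+s^\top M_{11}s,\qquad
K=TM_{11}T+\tfrac12(\dot T+TM_{11}+M_{11}T).
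\]
We now use the functions of the second kind.

In case (a), they give $\mathcal P\dot g=0$. For fixed $z$, \eqref{eq:gdot}
shows that $\phi_{vT}*u_v$ is $O(1/v)$ as $v\to0$ and $O(\log v)$ as
$v\to\infty$, so \eqref{eq:P} applies. Together with uniqueness of Laplace
transforms, it gives $\partial_vu_v=0$. That is,
\[
K{:}\nabla^2p=\{Q/v^2-c'(v)\}p\qquad\text{for all }v>0 .
\]
Letting $v\to\infty$ and using nondegeneracy gives $K=0$. Then $Q$ is constant
on $\{p>0\}$, so $Q=0$ and $c_1=c_2=0$.

In case (b), we have $\int h_{i,y}\,\dot g=(\phi_S*u_{v_i})(y)$, so
$u_{v_j}=u_{v_{j+1}}$. That is,
\[
v_jv_{j+1}K{:}\nabla^2p=(Q+c_*)p,
\]
where $c_*$ is a positive multiple of $c(v_j)-c(v_{j+1})$. Suppose that the
polynomial $Q+c_*$ is not zero. By the cone condition, there is a ball
$\mathcal B$ such that, for large $r$, the function $(Q+c_*)p$ has one sign and
is uniformly bounded away from zero on $r\mathcal B$. Test the equation against
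$\chi(s/r)$, with $\chi\ge0$ smooth, nonzero and supported in $\mathcal B$. The
right side has order at least $r^k$ and the left side is $O(r^{k-2})$, a
contradiction. So $Q=0$ and $c_*=0$, and then $K=0$ by nondegeneracy.

In both cases we have shown that $a=0$, $M=0$ and $\dot T=0$. In case (a),
$c_1=c_2=0$ gives $\dot\nu=\dot s=0$. In case (b), $\dot v_1=0$ gives
$\dot s=0$, and the other scales and $\omega_{j+1}/\omega_j$ have derivative
zero. Therefore $\Sigma$ and $BB^\top=A\diag((I+T)^{-1},0)A^\top$ have
derivative zero, and $\dot B=0$ by Condition 2. Since $a=0$ for almost every
$x$, Condition 1 gives $\dot\beta=0$. Thus $\dot\vartheta=0$.

\medskip\noindent\emph{Step 4: the expansion.}
By Step 2, the Hessian of \eqref{eq:crit} converges uniformly near the true
value to a continuous limit. At the true value this limit is $2G^*G$, which is
positive definite by Step 3. The gradient there is
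$2G^*n^{-1}\sum_i\Psi_\vartheta(x_i,Y_i)+o_P(n^{-1/2})$. With probability
tending to one, a small fixed ball thus contains exactly one stationary point,
and Taylor expansion gives \eqref{eq:lin} for it. By Step 1, this point is
$\widehat\vartheta$ with probability tending to one.

Finally, consider a path $(\beta+tb,\pi(1+t\varrho))$ with score $\dot\ell$.
Differentiating the moment identity along it gives
$\E[\Psi_\vartheta\dot\ell\mid C=1]=-G\dot\vartheta$. The influence function in
\eqref{eq:lin} therefore has covariance $\dot\vartheta$ with the score, and
regularity follows from Le Cam's third lemma. \hfill$\square$

\bigskip\noindent\textbf{Proof of Theorem \ref{th:low}.}
First let the data be $n$ population draws of $(x,C,CY)$. Let $b$ shift only the
intercept, by a vector of length $L$ in the range of $B$. Its complete-data
score $\dot\ell_0$ is a function of $(Z,U,V)$ with mean zero. The complete-data
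score for $\varrho$ is $\dot\ell_\varrho=\varrho\,(C-\pi)/(1-\pi)$. We claim
that any square integrable function $h$ of the observed data that is orthogonal
to every $\dot\ell_\varrho$ is also orthogonal to $\dot\ell_0$.

Write $h=h_0(x)+C\bar h(x,X)$. Since $\pi$ is bounded away from $0$ and $1$,
both $h_0$ and $\bar h$ are square integrable in the population. We have
$\E[h\dot\ell_\varrho]=\E[\varrho\pi\bar h]$, so $\E[\bar h\mid x,U]=0$. Fix $x$
outside a null set, and put
\[
F_i(z)=\omega_i\,\phi_{v_i}(z)\int\bar h(x,z,w)\,\phi_{v_i}(w)\,dw .
\]
By \eqref{eq:g}, $\sum_i\int F_i\,(\phi_{v_iT}*p)=0$ for every bounded $p$.
Hence
\begin{equation}\label{eq:sum}
\sum_{i=1}^J\phi_{v_iT}*F_i=0 .
\end{equation}
The function $\bar h(x,\cdot)$ is square integrable against
$\phi_{v_J}(z)\phi_{v_J}(w)$, and $\phi_{v_i}(w)$ is at most a multiple of
$\phi_{v_J}(w)$. By Jensen's inequality,
\begin{equation}\label{eq:decay}
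e^{a_i|z|^2/2}F_i\in L^2(\RR^k),\qquad a_i=\frac1{v_i}-\frac1{2v_J}>0 .
\end{equation}
In particular, each $\widehat F_i$ is bounded.

Suppose that some $F_i$ is nonzero, and let $j$ be the least such index. By
\eqref{eq:sum}, $j<J$. Use an orthonormal eigenbasis of $T$ whose first vector
has eigenvalue $\tau$. Then \eqref{eq:sum} gives
\[
|\widehat F_j(\xi)|
=\Big|\sum_{i>j}e^{-(v_i-v_j)\xi^\top T\xi/2}\widehat F_i(\xi)\Big|
\le\text{constant}\times e^{-(v_{j+1}-v_j)\tau\xi_1^2/2}.
\]
Fix $\xi_2,\dots,\xi_k$, and let $F(z_1)$ be the partial Fourier transform of
$F_j$ in the other variables. By \eqref{eq:decay} and the Cauchy--Schwarz
inequality, $e^{a_jz_1^2/2}F\in L^2(\RR)$. The failure of \eqref{eq:thr} says
exactly that $a_j(v_{j+1}-v_j)\tau\ge1$. Proposition~\ref{pr:cp} gives $F=0$.
Hence $F_j=0$, a contradiction.

Thus $\E[\bar h\mid x,Z,V]=0$. Given $(x,Z,V)$, the vector $W$ is independent of
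$U$, so also $\E[\bar h\mid x,Z,U,V]=0$. It follows that
$\E[h\dot\ell_0]=\E[h_0\dot\ell_0]+\E[\pi\bar h\dot\ell_0]=0$, which proves the
claim.

By the claim, the observed score for $b$ lies in the closure of the linear space
of observed scores for $\varrho$. We can therefore choose a bounded $\varrho$
for which the observed score $\dot\ell$ of $(\beta+tb,\pi(1+t\varrho))$ has
arbitrarily small norm. At $t=n^{-1/2}$, the squared Hellinger distance for one
observation is $(\|\dot\ell\|^2/4+o(1))/n$. The total variation distance for $n$
observations is then at most $\|\dot\ell\|/2+o(1)$. For $n$ selected units the
same argument applies, since the score has variance at most
$\|\dot\ell\|^2/P(C=1)$.

Suppose finally that $\widehat\beta$ is regular. Choose $L$ so that its limit
law gives mass more than $3/4$ to the open ball of radius $L/2$, and take
$\eta=1/4$. The event $\{\sqrt n|\widehat\beta-\beta|<L/2\}$ eventually has
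probability above $3/4$ under the first law and below $1/4$ under the second.
This contradicts the bound on the total variation distance. \hfill$\square$

\end{document}
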